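# The Capacity of Flat Minima on the Boolean Hypercube: A Sharp Law for Binary Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training of a binary network looks for weights whose training predictions survive any $k$ bit flips. We determine how much this constraint helps generalization. Among sign networks with $n$ binary weights and fixed depth $L\ge2$, the largest number of arbitrary labels that can be fitted in this way is
$$\min\{\,n,\ (n/k)^{2L-2}\,\}^{1-o(1)}.$$
The same quantity governs the worst-case sample complexity. Flatness therefore has a critical radius, $n^{1-1/(2L-2)}$. Below it, flatness gives no polynomial improvement over counting parameters. Above it, a data-independent random pruning turns every flat solution into a predictor with nearly optimal sample complexity. When $k$ is a fixed fraction of $n$, this guarantee is independent of the network size. The matching lower bound uses locally decodable codes whose decoders are themselves subject to the flips. We also prove that the guarantee fails for the unpruned network already at depth three, and that equal-width fully connected networks keep almost full capacity up to the largest possible radius.

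## 1 Introduction

Flat minima are widely expected to generalize [1, 2]. With real weights this is hard to make precise, because rescaling a network changes its sharpness and leaves its predictions intact [3]. Binary weights cannot be rescaled. Tran [4] makes this observation in proposing Hamming-SAM, which minimizes the largest training loss over a Hamming ball of radius $k$ in $\{-1,+1\}^n$.

The hypercube is thus a natural place to ask what flatness alone guarantees. The compression bound in [4] replaces the description length $n\ln2$ by $n\ln2-\ln V_k$, where $V_k$ is the volume of the ball. This saves a vanishing fraction when $k=o(n)$. Even at $k=n/100$, the bound needs $\Omega(n)$ examples. The stronger bounds in that work require the solution to be near a reference network trained on other data. It remained open whether Hamming flatness itself can reduce the order of the sample complexity of a deep network, and at what radius.

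**Contributions.** We answer both questions for sign networks of every fixed depth.

1. We prove that flat solutions have capacity $O_L(\min\{n,(n/k)^{2L-2}\})$ in every architecture, and that the exponent is optimal over the whole range of $n$ and $k$ (Theorem 4.1).
2. We prove a generalization bound of the same order for a randomly pruned ensemble. It applies to the output of any training algorithm (Theorem 4.3).
3. We show that an unpruned global minimizer of the Hamming-SAM objective can have test error $1/2$ after $n^{1/2-o(1)}$ examples, even at radius $\Omega(n)$ (Theorem 5.1). After pruning, a constant number of examples suffices.
4. We show that the fully connected network of depth three and width $W$ has flat capacity $\widetilde\Theta(W^2)$ for every $k<W/2$, and capacity one beyond that radius (Theorem 5.2).

## 2 Related Work

**Flatness and generalization.** Foret et al. [2] introduced sharpness-aware minimization and its per-batch variant. Wen, Li and Ma [5] gave real-valued networks whose flattest minima fail to generalize. For binary weights, Baldassi et al. [6] related dense clusters of solutions to generalization in random models. The closest distribution-free bounds are those of [4].

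**Margins and compression.** For a single neuron, Hamming flatness is an ordinary margin, and the scale $(n/k)^2$ is classical. Our upper bound builds on the sampling argument of Schapire et al. [7] for voting classifiers. Mason, Bartlett and Golea [8] treated two-layer threshold networks with margins. Size-independent bounds at greater depth typically assume Lipschitz activations and bounded norms [9, 10]. The idea of charging approximation errors to one perturbation budget across all layers comes from Wei and Ma [11]. Arora et al. [12] bound the error of a compressed network, as we do. Our capacity is the VC dimension of a partial concept class in the sense of Alon et al. [13], who showed that empirical risk minimization can fail for such classes.

**Codes and fault tolerance.** Locally decodable codes [14] and error-correcting data structures [15] tolerate corrupted storage but assume a reliable decoder. Faulty computation has been handled with probabilistically checkable proofs [16], locally decodable codes [17], and tensor codes [18]. The last of these tolerates an almost linear number of adversarial faults per step, with growing depth overhead. Raviv et al. [19] use codes to protect individual neurons. An exact exponent leaves no room for depth overhead, so each of our intermediate layers must decode and select data at once.

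## 3 Hamming-Flat Learning: Formulation and Algorithm

### 3.1 Networks and Flat Capacity

An *architecture* $\mathcal A$ is a directed acyclic graph without parallel edges. Its sources are inputs in $\{\pm1\}$, its other vertices are neurons, and one sink neuron is the output. Its *depth* is the number of edges in a longest path. Each edge, or *wire*, has a weight $w_e\in\{\pm1\}$. Neuron $v$ has fan-in $d_v$ and computes
$$h_v=\operatorname{sgn}\Big(\sum_{e=(u,v)}w_eh_u-\theta_v\Big),\qquad \operatorname{sgn}(0)=+1 .$$
The thresholds $\theta_v\in\mathbb R$ are trainable and are not perturbed. We write $f_{w,\theta}$ for the output and $\mathcal B_k(w)$ for the Hamming ball of radius $k$.

**Definition 3.1 (Flat capacity).** The network $(w,\theta)$ is *$k$-flat at* $(x,y)$ if $f_{w',\theta}(x)=y$ for every $w'\in\mathcal B_k(w)$. Let $\mathrm{VC}_k(\mathcal A)$ be the largest $M$ for which there are inputs $x^1,\dots,x^M$ such that, for every $T\in\{\pm1\}^M$, some $(w,\theta)$ is $k$-flat at all the examples $(x^i,T_i)$. Let $\mathrm{Cap}_L(n,k)$ be the maximum of $\mathrm{VC}_k(\mathcal A)$ over architectures with at most $n$ wires and depth at most $L$.

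For a training sample, let $\hat{\mathcal L}_k(w,\theta)$ be the fraction of examples at which the network is not $k$-flat. This is the Hamming-SAM objective with the 0–1 loss and batch size one. It is zero exactly when the full-batch objective $\mathcal L_{\rm adv}$ of [4] is zero.

Throughout, $L\ge2$, $1\le k\le n$, and
$$X=\min\{n,(n/k)^{2L-2}\}.$$

### 3.2 Random Pruning

Put $r=\lceil64(n/k)^2\rceil$ and $\Lambda=40r^{L-1}$. Let $o$ be the output neuron.

**Algorithm 1 (Random pruning).**

1. Set $r_o=\min\{d_o,\lceil rd_o/n\rceil\}$, and $r_v=\min\{d_v,r\}$ for $v\ne o$.
2. Independently at each neuron $v$, keep a uniformly random set of $r_v$ incoming wires.
3. Call a wire *live* if it lies on a path of kept wires ending at $o$. If more than $\Lambda$ wires are live, return to step 2.
4. Replace each $\theta_v$ by $\theta_vr_v/d_v$ and return the network of live wires.

The choice of wires depends on neither the parameters nor the data.

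## 4 Theoretical Analysis

### 4.1 The Capacity Law

**Theorem 4.1 (Capacity of flat solutions).** For all $L$, $n$ and $k$,
$$\mathrm{Cap}_L(n,k)\le1280\cdot65^{L-1}X .$$
Conversely, for every $L$ and $\eta>0$ there is $X_0$ such that
$$\mathrm{Cap}_L(n,k)\ge X^{1-\eta}\qquad\text{whenever }X\ge X_0 .$$
The lower bound holds for layered networks with zero thresholds in which only the first-layer weights depend on the labels.

| Radius | Complexity term in [4] | Flat capacity |
|---|---|---|
| $k\le n^{1-1/(2L-2)}$ | $\Theta(n)$ | $n^{1-o(1)}$ |
| $k=n^{1-\beta}$ with $0<\beta<\frac1{2L-2}$ | $\Theta(n)$ | $n^{(2L-2)\beta-o(1)}$ |
| $k=\alpha n$ with fixed $\alpha<\frac12$ | $\Theta(n)$ | $O_L(\alpha^{-(2L-2)})$ |

The upper bound rests on the following lemma.

**Lemma 4.2 (Pruning preserves flat predictions).** If $(w,\theta)$ is $k$-flat at $(x,y)$, then the pruned network outputs $y$ on $x$ with probability at least $2/3$.

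Sampling $r$ wires estimates the sum at $v$ with error about $d_v/\sqrt r$. An adversary can reproduce the effect of this error with about that many flips. Summing over neurons, it can reproduce the entire pruned computation with about $n/\sqrt r<k$ flips. No margin is needed at any hidden neuron. The proof is in Appendix A.

### 4.2 Generalization from Flatness Alone

**Theorem 4.3 (Size-independent generalization).** Let any learning rule choose $(w,\theta)$ from $m$ independent examples drawn from any distribution. Let $t$ be the least odd integer with $t\ge18\ln(2m/\delta)$, and let $g$ be the majority vote of $t$ independent prunings of $(w,\theta)$. With probability at least $1-\delta$,
$$\Pr_{(x,y)}[g(x)\ne y]\ \le\ 2\hat{\mathcal L}_k(w,\theta)+\frac{4t\Lambda+2\ln(2/\delta)}m ,$$
where $\Lambda\le40\cdot65^{L-1}(n/k)^{2L-2}$.

Call a distribution *$k$-realizable* if some network on $\mathcal A$ is $k$-flat at almost every example.

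**Corollary 4.4 (Sample complexity).** Let $\varepsilon\le1/8$. On every architecture of depth at most $L$ with at most $n$ wires, $O_L((X/\varepsilon)\log(X/\varepsilon))$ examples suffice to learn $k$-realizable distributions to error $\varepsilon$ with probability $0.99$. If $X\ge X_0(L,\eta)$, then on some such architecture every learner needs $\Omega(X^{1-\eta}/\varepsilon)$ examples.

Both proofs are in Appendix A.

### 4.3 Attaining the Exponent

The lower bound stores a table of labels indexed by $L-1$ digits. Each digit takes about $s\approx(n/k)^2$ values. Each of the first $L-2$ layers consumes one digit and passes on an encoding of the selected subtable. The last two layers together consume the final digit. There are two obstacles.

First, selecting one of $s$ stored bits by a weighted sum leaves a relative margin of about $s^{-1/2}$. The adversary can erase any one such signal. We arrange for different neurons to read different Fourier coefficients of the preceding layer, so that Parseval's identity limits how many readings are damaged. The current digit translates all the frequencies at once. A translation-invariant local decoder then extracts the selected subtable.

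Second, the output neuron must also work with relative margin about $s^{-1/2}$, although a far larger fraction of its inputs may be wrong. We make the error rate almost equal across the decoded symbols, by decoding along random curves. The errors then multiply the signal by a common positive factor and preserve its sign.

The full proof is in Appendix B.

## 5 Two Pathologies of Flat Minima

### 5.1 The Unpruned Network Can Overfit

Theorem 4.3 concerns a pruned ensemble. Its conclusion is false for the original network.

**Theorem 5.1 (Overfitting at linear radius).** There is an absolute constant $\alpha>0$ with the following property. For every large $M$ there are a depth-three architecture with $n=M^{2+o(1)}$ wires and an $\alpha n$-realizable distribution such that every sample of at most $M/2$ examples admits a network with $\mathcal L_{\rm adv}=0$ at radius $\alpha n$ and test error at least $1/2$.

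The network errs when its first layer produces a valid proof that the input is absent from the training set. On a training point, no small perturbation can forge such a proof. By Theorem 4.3, pruning these same networks gives small constant error from a constant number of examples. The proof is in Appendix C.

### 5.2 Equal-Width Networks Keep Their Capacity

**Theorem 5.2 (Fully connected networks).** Let $\mathcal A_W$ have $W$ inputs, two hidden layers of width $W$, and full connections between consecutive layers. There is an absolute constant $c>0$ such that, for large $W$ and integer $k$,
$$\mathrm{VC}_k(\mathcal A_W)\ge \frac{cW^2}{\ln^{10}W}\quad\text{if }k<W/2,\qquad \mathrm{VC}_k(\mathcal A_W)=1\quad\text{if }k\ge W/2 .$$

This architecture has $2W^2+W$ weights. At every radius that permits two oppositely labeled flat examples, flatness therefore reduces its capacity by at most a polylogarithmic factor. The proof is in Appendix D.

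## 6 Conclusion

The worst-case sample complexity of Hamming-flat sign networks is governed by $\min\{n,(n/k)^{2L-2}\}$. This supports the suggestion in [4] to measure the radius as a fraction of the model size, since a fixed fraction gives a size-independent guarantee after pruning. Below the critical radius, any polynomial improvement over parameter counting must use further properties of the architecture, the data or the optimizer.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.2

We first analyze one execution of step 2, without the size test.

**Simulation by flips.** Fix $x$ and let $\tilde h_v$ be the values computed using only the kept wires. Thus $\tilde h_v=\operatorname{sgn}(\hat z_v-\theta_v)$, where we define
$$\hat z_v=\frac{d_v}{r_v}\sum_{e=(u,v)\text{ kept}}w_e\tilde h_u,\qquad z_v=\sum_{e=(u,v)}w_e\tilde h_u .$$
The wires kept at $v$ are independent of the values $\tilde h_u$ of its predecessors. Given those values, $\hat z_v$ has mean $z_v$ and variance at most $d_v^2/r_v$. Hence $\mathbb E|\hat z_v-z_v|\le d_v/\sqrt{r_v}$.

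Whenever $\operatorname{sgn}(z_v-\theta_v)\ne\tilde h_v$, flip weights entering $v$, moving $z_v$ toward $\hat z_v$ in steps of two until it reaches or passes $\hat z_v$. This is possible because $|\hat z_v|\le d_v$. It takes at most $|\hat z_v-z_v|/2+1$ flips, and none if $r_v=d_v$. Let $w'$ be the result of doing this at every neuron. By induction in topological order, the full network $(w',\theta)$ computes $\tilde h_v$ at every $v$.

A neuron $v\ne o$ with $d_v>r$ needs at most $d_v/(2\sqrt r)+1\le d_v/\sqrt r$ flips in expectation. These neurons contribute at most $n/\sqrt r\le k/8$ in total.

If $r_o<d_o$, then $r_o\ge rd_o/n\ge64d_o^2/k^2$. In this case also $r<n$, so $k^2>64n\ge64k$. The output therefore contributes at most $k/16+1\le k/8$.

By Markov's inequality, $w'\in\mathcal B_k(w)$ with probability at least $3/4$. On this event, flatness forces $\tilde h_o=y$.

**Number of live wires.** Let $Y$ be the sum of $r_u$ over neurons $u$ whose wire to $o$ is kept. There are at most
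$$r_o+Y(1+r+\dots+r^{L-2})\le r+2r^{L-2}Y$$
live wires. We have $Y\le r_or$. Since the predecessors of $o$ are distinct, we also have $\mathbb EY\le r_on/d_o$. Therefore
$$\mathbb EY\le(rd_o/n+1)\min\{r,n/d_o\}\le2r .$$
The expected number of live wires is at most $5r^{L-1}=\Lambda/8$. So the size test succeeds with probability at least $7/8$. Conditioned on success, the error probability is at most $(1/4)/(7/8)<1/3$. ∎

### A.2 The Upper Bound in Theorem 4.1

A neuron of fan-in $d\ge1$ computes at most $2^d(d+2)\le6^d$ functions of its incoming values. An architecture with at most $n$ wires therefore computes at most $6^n$ functions, which gives $\mathrm{VC}_k\le3n$. Likewise, once the kept wires $\mathsf W$ are fixed, the pruned network computes one of at most $6^\Lambda$ functions.

We now use the standard entropy argument for random access, as in [14]. Let $x^1,\dots,x^M$ witness Definition 3.1. Draw $T$ uniformly, take a network that is $k$-flat for $T$, and let $g$ be the function obtained by pruning it. The set $\mathsf W$ is independent of $T$, and $\Pr[g(x^i)\ne T_i]\le1/3$ for each $i$. Fano's inequality gives
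$$M-\Lambda\log_26\le H(T\mid g,\mathsf W)\le\sum_iH(T_i\mid g(x^i))\le M\,H_2(1/3),$$
where $H_2$ is the binary entropy. Hence $M\le32\Lambda\le1280\cdot65^{L-1}(n/k)^{2L-2}$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Condition on the sample and on $(w,\theta)$. By Lemma 4.2 and Hoeffding's inequality, the majority errs on a given flat example with probability at most $e^{-t/18}\le\delta/(2m)$. With probability at least $1-\delta/2$, its training error is therefore at most $\hat{\mathcal L}_k(w,\theta)$.

Now condition instead on the $t$ sets of kept wires, which are independent of the sample. The majority belongs to a fixed class of at most $6^{t\Lambda}$ functions. For a fixed function with population error $p$ and training error $\hat p$, the Chernoff bound gives
$$p\le\hat p+\sqrt{2pu/m}\le\hat p+p/2+u/m$$
except with probability $e^{-u}$. Take $u=t\Lambda\ln6+\ln(2/\delta)$ and apply a union bound. This proves the theorem.

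For the upper bound in the corollary, choose a network with $\hat{\mathcal L}_k=0$. If $X<n$, apply the theorem. If $X=n$, apply the same Chernoff argument to the at most $6^n$ unpruned functions.

For the lower bound, we use the following result of [20]. Learning arbitrary labelings of $M\ge2$ points, under arbitrary distributions on those points, to error $\varepsilon\le1/8$ with probability $0.99$ requires $\Omega(M/\varepsilon)$ examples. All these labeled distributions are $k$-realizable when the points witness Definition 3.1. The lower bound in Theorem 4.1 completes the proof. ∎

## B Proof of the Lower Bound

**Proposition B.1.** Fix $L\ge2$ and an even integer $b\ge4$. Let $Q$ be a power of two that is sufficiently large in terms of $b$ and $L$. Put $s=Q^b$. For every integer $R\ge1$ there is a layered architecture of depth at most $L$, with at most $n_0$ wires, such that $\mathrm{VC}_{k_0}\ge\frac12(s/Q)^{L-1}$, where
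$$n_0=Rs^{L-1}Q^{6L},\qquad k_0=Rs^{L-3/2}Q^{-3L}.$$
All thresholds are zero, and only the first-layer weights depend on the labels.

**Deduction of the lower bound in Theorem 4.1.** Choose $b$ with $(b-1)/(b+20L)>1-\eta$. Let $Q$ be the largest power of two with $Q^{(L-1)(b+20L)}\le X$. Then $s^{L-1}Q^{6L}\le n$ and $\sqrt s\,Q^{10L}\le n/k$. Take $R=\lfloor n/(s^{L-1}Q^{6L})\rfloor$. This gives $n/2\le n_0\le n$ and $k_0=n_0/(\sqrt s\,Q^{9L})\ge k$. For large $X$,
$$\mathrm{Cap}_L(n,k)\ge\tfrac12Q^{(b-1)(L-1)}\ge2^{-bL}X^{(b-1)/(b+20L)}\ge X^{1-\eta}.\qquad∎$$

The rest of this appendix proves the proposition.

### B.1 Three Building Blocks

These are versions of standard tools: Hadamard transforms with random signs [21], Reed–Muller decoding along curves [22], and parity by alternating thresholds [23].

**Spreading.** Let $s$ be a power of four, and let $J$ be an $\mathbb F_2$-vector space of size $s$ with characters $\chi_a(\xi)=(-1)^{a\cdot\xi}$. For an integer $Q>32\ln(2s)$, put
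$$P=J\times[Q^5],\qquad A=Q^4\sqrt s .$$
For $p=(\xi,\rho)\in P$, write $\chi_a(p)=\chi_a(\xi)$. Call $g:J\to\{\pm1\}$ *diffuse* if $|\sum_ag(a)\chi_a(\xi)|\le Q\sqrt s$ for all $\xi$.

**Lemma B.2.**

(i) For fixed $g$ and uniformly random $\mu:J\to\{\pm1\}$, the product $\mu g$ is diffuse except with probability at most $2se^{-Q^2/2}$.

(ii) If $g$ is diffuse, there is a string $\mathrm{Sp}(g)\in\{\pm1\}^P$ such that
$$\Big|\sum_{p\in P}\chi_a(p)\,\mathrm{Sp}(g)(p)-Ag(a)\Big|\le\frac A{4Q}\qquad\text{for all }a\in J. \tag{1}$$

*Proof.* Part (i) follows from Hoeffding's inequality and a union bound. For (ii), choose independent signs, with mean $(Q\sqrt s)^{-1}\sum_ag(a)\chi_a(p)$ at position $p$. By orthogonality, the sum in (1) has mean $Ag(a)$. Hoeffding's inequality bounds the probability that (1) fails for some $a$ by $2se^{-Q/32}<1$. ∎

Fix one choice of $\mathrm{Sp}(g)$ for each $g$, arbitrarily if $g$ is not diffuse.

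**Extension.** Take the parameters of Proposition B.1. Let $\mathbb F$ be the field of order $Q$, let $J=\mathbb F^b$, and put $e_*=(b+6)L$. Fix $H\subset\mathbb F\setminus\{0\}$ of size $\lfloor Q/(2be_*)\rfloor$. For large $Q$,
$$|H|^e\ge Q^{e-1}\qquad(1\le e\le e_*). \tag{2}$$

**Lemma B.3.** For $e\le e_*$, every $\{\pm1\}$-valued function $g$ on a subset of $H^e$ has an extension $\Phi=\mathrm{Ext}(g):\mathbb F^e\to\{\pm1\}$ such that
$$\Phi(\gamma(0))=\prod_{\tau\in\mathbb F\setminus\{0\}}\Phi(\gamma(\tau)) \tag{3}$$
for every polynomial curve $\gamma:\mathbb F\to\mathbb F^e$ of degree at most $b$.

*Proof.* Write the signs of $g$ as bits, with $+1$ corresponding to $0$, and interpolate them by a polynomial $\pi$ of individual degrees less than $|H|$. Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$, and set $\Phi=(-1)^{\varphi\circ\pi}$. The degree of $\pi\circ\gamma$ is at most $Q/2$. Since $\sum_{\tau\in\mathbb F}\tau^i=0$ for $0\le i\le Q-2$, we have $\sum_\tau\pi(\gamma(\tau))=0$. This gives (3). ∎

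**Parity units.** Let $D$ be a positive even integer and $a$ a positive integer. A *parity unit* of size $D$ and scale $a$ consists of neurons $i=0,\dots,D$ in one layer, all with threshold zero. They receive the same weighted sum from the preceding layer. Neuron $i$ also has $a(D+2)$ private input coordinates, with weights $+1$. We set these coordinates to sum to $a(g+D+1-2i)$, where $g\in\{\pm1\}$ is common to the unit. This is possible because the required sum is even and has absolute value at most $a(D+2)$.

The *value* of the unit is $\sum_i(-1)^ih_i$. It is always an odd integer of absolute value at most $D+1$. A later neuron reads this value with weight $\omega=\pm1$ by using weight $\omega(-1)^i$ on neuron $i$. This takes no additional depth.

For odd $y$, put $\psi(y)=(-1)^{(y-1)/2}$, so that $\psi(\pm1)=\pm1$.

**Lemma B.4.** Let $q$ be odd, and let $y_1,\dots,y_q$ be odd integers with $\sum_l|y_l|<D$. Suppose that the total sum at each neuron $i$ differs by less than $a$ from $a(\sum_ly_l+g+D+1-2i)$. Then the unit has value $\sigma\prod_l\psi(y_l)$, where $\sigma=(-1)^{(q+1+D)/2}g$.

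*Proof.* Write $\sum_ly_l+g+D=2u$, with $0\le u\le D$. Neuron $i$ outputs $+1$ exactly when $i\le u$. The alternating sum is therefore $(-1)^u$, which equals the stated product. ∎

We call $\sigma$ the *control sign*. The network input can set it to either value, separately for every unit.

### B.2 Encoding the Labels

We use the following consequence of the Sauer–Shelah lemma: a family containing more than half of $\{\pm1\}^M$ realizes every labeling on some set of at least $M/2$ coordinates.

**The case $L=2$.** By Lemma B.2(i), some $\mu$ makes $\mu T$ diffuse for more than half of the maps $T:J\to\{\pm1\}$. Use one neuron whose weights are $R$ copies of $\mathrm{Sp}(\mu T)$. Let input $x^j$ consist of $R$ copies of $(\mu(j)\chi_j(p))_{p\in P}$. By (1), the sum has sign $T(j)$ and magnitude at least $RA/2>2k_0$. There are $RsQ^5\le n_0$ wires, and Sauer–Shelah finishes this case.

**The case $L\ge3$.** An *address* is a tuple $j=(j_1,\dots,j_{L-1})\in(H^b)^{L-1}$. By (2), there are at least $(s/Q)^{L-1}$ addresses. Let $T$ be a labeling of them, and let $\mu_1,\dots,\mu_{L-1}:J\to\{\pm1\}$ be masks. Before spreading a function on $H^b$, we complete it to $J$ with the value $+1$.

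For $\ell=L-2,\dots,1$, we define a set $U_\ell$ and strings $c_\ell[j_{\le\ell}]\in\{\pm1\}^{U_\ell}$, one for each address prefix.

- Let $U_{L-2}=\mathbb F^{b+6}$. Using (2), identify $P$ with a subset of $H^{b+6}$. Put
$$c_{L-2}[j_{\le L-2}]=\mathrm{Ext}\big(\mathrm{Sp}(\mu_{L-1}\,T(j_{\le L-2},\cdot))\big).$$
- For $\ell<L-2$, let $V_\ell=\mathbb F^{e_\ell}$ have size $Q|U_{\ell+1}|$. Using (2), identify $U_{\ell+1}$ with a subset of $H^{e_\ell}$. Define a function on $J\times V_\ell$ by
$$\Phi_\ell[j_{\le\ell}]=\mathrm{Ext}\big((a,v)\mapsto c_{\ell+1}[j_{\le\ell},a](v)\big).$$
Put $U_\ell=V_\ell\times P$ and
$$c_\ell[j_{\le\ell}](v,\cdot)=\mathrm{Sp}\big(\mu_{\ell+1}\,\Phi_\ell[j_{\le\ell}](\cdot,v)\big).$$

We have $|U_\ell|=(sQ^6)^{L-1-\ell}$, so all dimensions used are at most $e_*$. Finally, for $u\in U_1$, put
$$w^u=\mathrm{Sp}\big(a\mapsto\mu_1(a)\,c_1[a](u)\big).$$

Call $T$ *good* if every argument of $\mathrm{Sp}$ above is diffuse. Draw the masks independently and uniformly. Each function multiplied by $\mu_\ell$ depends only on $T$ and on masks of larger index. There are $Q^{O_{b,L}(1)}$ such functions. By Lemma B.2(i), each fixed $T$ is good with probability greater than $1/2$ when $Q$ is large.

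Fix masks for which more than half of all labelings are good. By Sauer–Shelah, it suffices to construct an architecture and inputs $x^j$, independent of $T$, on which every good $T$ has a $k_0$-flat solution.

### B.3 Layers $1$ to $L-2$

Let $C_1=[R]$ and $C_{\ell+1}=C_\ell\times J$. Layer $\ell$ has one unit for each $(\kappa,u)\in C_\ell\times U_\ell$. With $N=Rs^{L-2}$, this is $NQ^{6(L-1-\ell)}$ units.

Fix an address $j$. For $\ell<L-2$ and $u=(v,p)\in U_\ell$, put $\beta_\ell(u)=\chi_{j_{\ell+1}}(p)$. Put $\beta_{L-2}\equiv1$. These signs do not depend on $T$. The *intended value* of unit $(\kappa,u)$ is
$$y_\ell(u)=\beta_\ell(u)\,c_\ell[j_{\le\ell}](u).$$

**First layer.** Unit $(\kappa,u)$ is a single neuron with weights $w^u$ and private inputs indexed by $P$. Its value is its output. On $x^j$, input $p$ equals $\beta_1(u)\mu_1(j_1)\chi_{j_1}(p)$. By (1), its sum is within $A/(4Q)$ of $Ay_1(u)$.

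**From layer $\ell$ to layer $\ell+1\le L-2$.** Choose an $\mathbb F$-linear map $\Omega$ on $V_\ell$ with no eigenvalue in $\mathbb F$. For example, identify $V_\ell$ with a proper extension field and multiply by an element outside $\mathbb F$. Then $\Omega$ and all the maps $I+\tau\Omega$ are invertible.

For a triple $(\kappa,v',a')\in C_\ell\times V_\ell\times J$, define the *reading*
$$Z(\kappa,v',a')=\sum_{p\in P}\chi_{a'}(p)\cdot\mathrm{value}(\kappa,(v',p)).$$
Unit $((\kappa,a),v)$ of layer $\ell+1$ is a parity unit of size $Q$ and scale $A$. It receives
$$\sum_{\tau\ne0}Z(\kappa,\ v+\tau\Omega v,\ \tau a).$$
Since $v\in H^{e_\ell}$ is nonzero, the points $v+\tau\Omega v$ are distinct, so there are no parallel wires. On $x^j$, set the control sign to
$$\beta_{\ell+1}(v)\prod_{\tau\ne0}\mu_{\ell+1}(j_{\ell+1}+\tau a).$$

Write $\Phi=\Phi_\ell[j_{\le\ell}]$. If layer $\ell$ has its intended values, then (1) and the identity $\chi_{a'}\chi_{j_{\ell+1}}=\chi_{j_{\ell+1}+a'}$ give
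$$\big|Z(\kappa,v',a')-A\,\mu_{\ell+1}(j_{\ell+1}+a')\,\Phi(j_{\ell+1}+a',v')\big|\le\frac A{4Q}. \tag{4}$$
In Lemma B.4, the masks cancel against the control sign. By (3), the unit has value
$$\beta_{\ell+1}(v)\prod_{\tau\ne0}\Phi(j_{\ell+1}+\tau a,\ v+\tau\Omega v)=\beta_{\ell+1}(v)\,\Phi(j_{\ell+1},v)=y_{\ell+1}(v). \tag{5}$$

**Lemma B.5 (Error propagation).** For every good $T$, every address and every set of at most $k_0$ flips, at most a $Q^{-6}$ fraction of the units in layer $L-2$ differ from their intended values.

*Proof.* Let $B_\ell$ be the number of wrong units in layer $\ell$. Call a unit *hit* if at least $A/4$ of its incoming wires are flipped. At most $4k_0/A$ units are hit. A first-layer unit that is not hit is correct, so $B_1\le4k_0/A$.

Let $\Delta(\kappa,v',a')$ be the difference between a reading of the actual values and the same reading of the intended values. Both use the unflipped coefficients $\chi_{a'}(p)$. A wrong unit differs from its intended value by at most $Q+2\le2Q$. Apply Parseval's identity over $J$, followed by Cauchy–Schwarz over $[Q^5]$. This gives
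$$\sum_{\kappa,v',a'}\Delta(\kappa,v',a')^2\le s\cdot Q^5\cdot(2Q)^2B_\ell .$$
Call a reading *spoiled* if $|\Delta|>A/(4Q)$. Since $(A/(4Q))^2=sQ^6/16$, at most $64QB_\ell$ readings are spoiled. Each reading is used by at most $Q-1$ units, because the reading and $\tau$ together determine $\kappa$, $a$ and $v$.

Suppose a unit of layer $\ell+1$ is not hit and uses no spoiled reading. By (4), its readings contribute total error at most $(Q-1)A/(2Q)<A/2$. The flips change the sum at each of its neurons by less than $A/2$. Lemma B.4 still applies, and (5) holds. Thus
$$B_{\ell+1}\le64Q^2B_\ell+4k_0/A .$$
For large $Q$, induction gives $B_\ell\le Q^{3\ell}k_0/\sqrt s$. Since $k_0=N\sqrt s\,Q^{-3L}$, we obtain $B_{L-2}\le N$. This layer has $NQ^6$ units. ∎

### B.4 The Last Two Layers

Put $\mathcal U=C_{L-2}\times U_{L-2}$ and $\lambda=A/|P|=1/(Q\sqrt s)$.

A random *probe* consists of independent uniform choices of $p\in P$, of $z_1,\dots,z_b\in\mathbb F^{b+6}$, and of $\kappa_\tau\in C_{L-2}$ for each $\tau\ne0$. Its $Q-1$ *queries* are
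$$u_\tau=(\kappa_\tau,\ p+\tau z_1+\dots+\tau^bz_b)\in\mathcal U .$$
Conditioned on $p$, any $b$ of these queries are independent and uniform on $\mathcal U$, because the corresponding Vandermonde matrix is invertible. For $h\in\{\pm1\}^{\mathcal U}$ and $a\in J$, define
$$Y(h,a)=\mu_{L-1}(a)\chi_a(p)\prod_{\tau\ne0}h(u_\tau).$$

**Lemma B.6 (Equalizing the errors).** Let $T$ be good. Suppose $h$ differs from the intended values for address $j$ on a fraction $\varepsilon\le Q^{-6}$ of $\mathcal U$. Then $T(j)\,\mathbb EY(h,j_{L-1})\ge\lambda/2$.

*Proof.* Write $c=c_{L-2}[j_{\le L-2}]$, and let $\nu$ count the indices $\tau$ at which $h(u_\tau)$ is wrong. By (3),
$$\prod_{\tau\ne0}h(u_\tau)=c(p)(-1)^\nu .$$
Taylor's theorem for $(1+x)^\nu$ on $[-2,0]$ gives
$$\Big|(-1)^\nu-\sum_{i<b}\binom\nu i(-2)^i\Big|\le2^b\binom\nu b .$$
For $i\le b$, the independence of the queries gives $\mathbb E[\binom\nu i\mid p]=\binom{Q-1}i\varepsilon^i$. Hence
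$$\big|\mathbb E[(-1)^\nu\mid p]-\zeta\big|\le(2Q\varepsilon)^b\le\frac1s,\qquad\text{where }\ \zeta=\sum_{i<b}\binom{Q-1}i(-2\varepsilon)^i\ge1-\frac2Q .$$
The number $\zeta$ does not depend on $p$. On $P$, the string $c$ equals $\mathrm{Sp}(\mu_{L-1}T(j_{\le L-2},\cdot))$. Averaging over $p$ and using (1), we obtain
$$T(j)\,\mathbb EY(h,j_{L-1})\ge\zeta\lambda\Big(1-\frac1{4Q}\Big)-\frac1s\ge\frac\lambda2 .$$
The last step uses $1/s\le\lambda/Q$, which holds because $b\ge4$. ∎

**Fixing the probes.** Draw $G=NsQ^9$ independent probes. For fixed $(h,a)$, the average of $Y(h,a)$ over them deviates from its expectation by more than $\lambda/4$ with probability at most
$$2e^{-G\lambda^2/32}=2e^{-NQ^7/32}.$$
There are $s\,2^{NQ^6}$ pairs $(h,a)$. For large $Q$ we can therefore fix probes for which the deviation is at most $\lambda/4$ for every pair. This choice does not depend on $T$.

**Wiring.** Layer $L-1$ has one parity unit of size $Q^2$ and scale $1$ for each probe. It reads, with weight $+1$, each unit that occurs an odd number of times among the queries. It thus reads an odd number of values, whose absolute values sum to at most $(Q-1)(Q+1)<Q^2$. On $x^j$, its control sign is $\mu_{L-1}(j_{L-1})\chi_{j_{L-1}}(p)$. The output neuron reads all $G$ units with weight $+1$.

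**Flatness.** Fix a good $T$, an address $j$ and at most $k_0$ flips. First apply only the flips on wires entering layers $1,\dots,L-2$. Let $h(u)=\psi(\mathrm{value}(u))$ for $u\in\mathcal U$. By Lemma B.5, this $h$ satisfies the hypothesis of Lemma B.6. By Lemma B.4, each unit of layer $L-1$ has value $Y(h,j_{L-1})$ for its probe, since repeated queries cancel in pairs. The sum at the output, multiplied by $T(j)$, is therefore at least
$$G\lambda/4=N\sqrt s\,Q^8/4>2k_0 .$$
Each remaining flip affects at most one of the $\pm1$ terms in this sum, because every neuron of layer $L-1$ has exactly one outgoing wire. The output is still $T(j)$.

### B.5 Counting Wires

The first layer has $NsQ^{6L-7}$ wires. Each of layers $2,\dots,L-2$ has at most $NQ^{6L-18}$ units, with $O(sQ^8)$ wires per unit. The last two layers have $O(GQ^4)=O(NsQ^{13})$ wires. Since $L\ge3$, the total is $O(L\,NsQ^{6L-5})$.

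The only wires that skip layers come from the private inputs of parity units. Replace each by a path of neurons with fan-in one and weight $+1$. Any flips on such a path have the effect of at most one flip on the original wire, so flatness is preserved. The number of wires grows by at most a factor of $L$. For large $Q$ it is at most $NsQ^{6L}=n_0$. This proves Proposition B.1. ∎

## C Proof of Theorem 5.1

We use two published results.

- **Good codes [24].** There are binary codes of constant rate and constant relative distance with linear-size encoding circuits. By prefixing the message, we may take them to be systematic.
- **PCPs of proximity [25], building on [26].** There are constants $q,c_0>0$ with the following property. For every satisfiable Boolean circuit $\Gamma$ of size $z$ there is a list of at most $z\operatorname{polylog}z$ clauses, each with at most $q$ literals in the input variables $y$ and auxiliary variables $\pi$. If $\Gamma$ accepts $y$, some $\pi$ satisfies every clause. If $y$ has relative distance at least $\rho$ from all accepted strings, every $\pi$ violates at least a $c_0\rho$ fraction of the clauses.

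The clause form follows from the assignment testers of [25] by writing each constant-size constraint in conjunctive normal form.

Let $\mathrm{Enc}$ be such a code for subsets of $[M]$. Let $\Gamma$ accept exactly the strings $(\mathrm{Enc}(S),\mathrm{Enc}(S'))$ with $S\cap S'=\varnothing$. It has a circuit of size $O(M)$. The string
$$y^{S,i}=(\mathrm{Enc}(S),\mathrm{Enc}(\{i\}))$$
is accepted if $i\notin S$. If $i\in S$, it has relative distance at least an absolute constant $c_1>0$ from every accepted string. Choose $t\ge M$, with $t=M^{1+o(1)}$, that bounds the numbers of clauses and variables. We represent bits as signs.

We define inputs $x^1,\dots,x^M$ and, for each $S\subseteq[M]$, a network. The first layer has one neuron per variable.

- A bit of $\mathrm{Enc}(S)$ uses $t$ inputs that are always $+1$. All its weights equal that bit, and its threshold is zero.
- A bit of $\mathrm{Enc}(\{i\})$ uses $t$ private inputs that equal that bit on $x^i$. Its weights are $+1$ and its threshold is zero.
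- An auxiliary variable reads $M$ inputs, of which only the $i$th is $+1$ on $x^i$. Let $\pi^i$ be its value in a fixed satisfying assignment for $y^{S,i}$ if $i\notin S$, and $+1$ otherwise. With weights $(\pi^i)_i$ and threshold $-\sum_i\pi^i$, it outputs $\pi^i$ on $x^i$.

The second layer contains equally many copies of each clause, with between $Mt$ and $2Mt$ neurons in total. Each outputs $+1$ exactly when its clause is violated. The output neuron has weights $+1$, and its threshold makes it output $+1$ exactly when at least one incoming term is $+1$. The architecture is independent of $S$ and has $n=\Theta(Mt)=M^{2+o(1)}$ wires.

If $i\notin S$, every clause is satisfied and the output is $-1$.

If $i\in S$, consider at most $\alpha n$ flips. Changing a bit of $y^{S,i}$ takes at least $t/2$ flips, so $O(\alpha M)$ of these bits change. For a small absolute constant $\alpha$, the resulting string remains at relative distance at least $c_1/2$ from all accepted strings. Whatever the auxiliary neurons output, at least $c_0c_1Mt/2$ clause copies are violated. This number exceeds $\alpha n$ for small $\alpha$. Some violated copy therefore has no flipped incoming or outgoing wire, and the output is $+1$. Hence the network is $\alpha n$-flat at $(x^i,+1)$.

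Take the uniform distribution on the examples $(x^i,+1)$. The choice $S=[M]$ shows that it is $\alpha n$-realizable. Given at most $M/2$ examples, let $S$ be their set of indices. The resulting network has $\mathcal L_{\rm adv}=0$ and test error at least $1/2$. ∎

## D Proof of Theorem 5.2

**Large radius.** Constant networks show that $\mathrm{VC}_k\ge1$. Suppose a network is $k$-flat at two examples with opposite labels. Its output threshold then lies in $(-W,W]$. The two output sums $z_+,z_-\in[-W,W]$ must satisfy $z_+-2k\ge\theta_o>z_-+2k$. Hence $k<W/2$.

**Small radius.** Let $Q$ be the least integer above $32\ln(2W)$, and let $s$ be the largest power of four with $2sQ^5\le W$. Take $J$, $P$ and $A$ as in Lemma B.2. For $T:J^2\to\{\pm1\}$ and masks $\mu,\mu'$, define
$$c_i=\mathrm{Sp}(\mu\,T(i,\cdot)),\qquad u_p=\mathrm{Sp}(i\mapsto\mu'(i)c_i(p)),\qquad v_p=\mathrm{Sp}(j\mapsto\mu(j)\chi_j(p)).$$
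There are at most $2W$ applications of $\mathrm{Sp}$. As in Appendix B.2, we can fix masks for which all their arguments are diffuse for more than half of the labelings. Let $T$ be such a labeling.

Input $x^{ij}$ consists of the two blocks $(\mu'(i)\chi_i(p))_{p\in P}$ and $(\chi_j(p))_{p\in P}$, padded with $+1$ entries. Constant contributions to a neuron are absorbed into its threshold.

For each $p\in P$ and $\sigma=\pm1$, take a first-layer neuron with weights $\sigma u_p$ and $\sigma v_p$ on the two blocks, and threshold $A$. By (1), its sum is within $A/(2Q)$ of
$$\sigma A\big(c_i(p)+\mu(j)\chi_j(p)\big).$$
It outputs $+1$ exactly when $c_i(p)=\mu(j)\chi_j(p)=\sigma$, and its sum is always at distance at least $A/2$ from its threshold. The two outputs for $p$ add to $c_i(p)\mu(j)\chi_j(p)-1$. Make the remaining first-layer neurons constant by placing their thresholds outside $[-W,W]$.

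Give every second-layer neuron weights $+1$ and a threshold that cancels all constant terms. Its sum minus its threshold is
$$\mu(j)\sum_p\chi_j(p)c_i(p),$$
which is within $A/(4Q)$ of $A\,T(i,j)$. The output takes the majority of the second layer.

Now flip at most $k<W/2$ weights. At most $4k/A<2W/A$ first-layer neurons change. This moves the sum at a second-layer neuron with no flipped incoming wire by less than $4W/A$. Since $W<8sQ^5$ and $A^2=sQ^8$, the change is less than $A/2$, and that neuron remains correct. At most $k$ of the $W$ terms at the output are therefore wrong, so the output is $T(i,j)$. Sauer–Shelah gives
$$\mathrm{VC}_k(\mathcal A_W)\ge s^2/2=\Omega(W^2/\ln^{10}W).\qquad∎$$

## E Limitations and Future Work

The results concern Boolean inputs, sign activations and unshared weights. They do not cover the real-valued activations and convolutions used in the experiments of [4]. The lower bounds use specially designed inputs, as is usual for VC dimension, and do not say which minimum an optimizer finds on natural data. Theorem 4.1 determines the exponent at every fixed depth but leaves a factor $X^{o(1)}$ between the two bounds.
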